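# Optimistic Exploration Reduces to Robust Planning but Not to Greedy Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning often combines two black boxes: a dynamics model with calibrated error bars, and a planner that maximizes expected return. H-UCRL (Curi et al., 2020) explores using only these components, but its regret bound contains a factor that is exponential in the horizon. We prove that *every* algorithm built from the two black boxes pays such a factor, even on stable systems, unless its planning effort is exponential in the state dimension. For Gaussian noise, we determine the optimal trade-off between regret and planning effort up to universal constants. A related obstruction holds for fully specified Gaussian process models, unless the polynomial hierarchy collapses. The factor disappears if the planner can solve a max–min problem. One such problem per episode gives a regret bound that depends on the system only through the robustness of its best policy. The bound holds for any known noise law and needs no continuity of the model.

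## 1 Introduction

Curi, Berkenkamp and Krause (2020) proposed to reduce optimistic exploration to ordinary, or *greedy*, planning. Their algorithm, H-UCRL, treats the error bars of a learned model as extra control inputs and passes the resulting *hallucinated* system to a standard planner.

Let $W$ bound the total squared width of the error bars over $T$ episodes of length $N$, and let $\kappa$ be the Lipschitz constant of the error bars. The regret bound of H-UCRL scales as $O(\kappa)^{N-1}\sqrt{TW}$. The intractable algorithm of Chowdhury and Gopalan (2019) avoids the first factor. Curi et al. interpret the difference as the price of a practical algorithm, but do not prove that it must be paid.

The factor has a simple source. A planner can use a small error bar to reach a state with a larger one, and repeat this until it can go anywhere. The real system does not follow, so the data never correct the plan. We ask whether any better use of the planner can prevent this.

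**Contributions.** We show that none can, and identify a planning primitive that suffices. The table gives the minimax regret when the value functions of the optimal policy have bounded Lipschitz constants. All entries are capped at $T$, and $B$ measures planning effort.

| Planner | Setting | Minimax regret |
|---|---|---|
| Greedy | no noise, $\kappa$-Lipschitz error bars | $\Theta(\kappa)^{N-1}\sqrt{TW}$ |
| Greedy | Gaussian noise of small variance $\tau^2$ | $\Theta\big(\sqrt{NTW}+W/(\tau^2\log B)\big)$ |
| Max–min | either setting | $\Theta\big(\sqrt{NTW}\big)$ |

Our main result is the lower bound in the first row (Theorem 2). It is unconditional and allows arbitrary, adaptively chosen, stochastic hallucinated systems. The second row (Theorem 3) is attained by a risk-averse version of H-UCRL, and the third by adding a fictitious adversary (Theorem 1). We also prove a hardness result for Gaussian process (GP) models (Theorem 4). Finally, we show that H-UCRL with a Matérn kernel can leave a system at rest forever (Proposition 1).

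**Related Work.** Osband and Van Roy (2014) and Chowdhury and Gopalan (2019) obtain rates like that of the third row. Their optimistic algorithms search over plausible models whose value functions obey a known Lipschitz bound. Theorem 1 needs neither this constraint nor knowledge of the bound. Kakade et al. (2020) replace Lipschitz assumptions by Gaussian noise, and we use their change-of-measure idea. Sukhija et al. (2025) reduce exploration to greedy planning through a reward bonus. Hu et al. (2026) give reductions to planning and density estimation for structured problems.

Penalized disturbance games and their link to exponential utilities are classical (Jacobson, 1973; Başar and Bernhard, 1995). Curi et al. (2021) combine hallucination with an adversary that is part of the task, and their bound remains exponential in the horizon. Our algorithm has the same max–min form, but its adversary exists only in simulation. Vlastelica et al. (2021) empirically combine epistemic optimism with aversion to noise.

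Golowich et al. (2024) separate reinforcement learning from regression. Hazan and Koren (2016) prove lower bounds for solving games with best-response oracles. Our lower bound adapts ideas from oracle separations (Baker and Selman, 1979; Fortnow and Sipser, 1988), average sensitivity (Boppana, 1997) and perturbed optimization (Kalai and Vempala, 2005). We know of no earlier lower bound for reducing calibrated exploration to planning.

## 2 Problem Statement and Background

We consider states in $\mathbb R^p$, actions in a set $\mathcal A$, a known initial state $s_0$, and dynamics

$$s_{n+1}=f(z_n)+\omega_n,\qquad z_n=(n,s_n,a_n),\qquad 0\le n<N.$$

The noise is i.i.d. with a known law, possibly identically zero. Rewards are known, and the return

$$G=\sum_{n<N}r_n(s_n,a_n)+r_N(s_N)$$

lies in $[0,1]$ for every sequence of states and actions. Norms are Euclidean, Lipschitz constants refer to fixed $n$, and all functions are assumed measurable.

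### 2.1 Model-based Reinforcement Learning

**Objective.** Let $\Pi$ be a class of feedback policies, which may depend on $n$. For dynamics $g$, write $J(g,\pi)=\mathbb E_{g,\pi}[G]$. Let $\pi^*$ maximize $J(f,\cdot)$ over $\Pi$. A learner that runs $\pi_1,\dots,\pi_T$ has regret

$$R_T=\sum_{t=1}^T\big(J(f,\pi^*)-J(f,\pi_t)\big).$$

**Model learning.** A model maps the data from the first $t$ real episodes to a mean $\mu_t(z)\in\mathbb R^p$ and an uncertainty $\sigma_t(z)\in[0,\infty)^p$. The following assumption and complexity measure are those of Curi et al. (2020).

**Assumption 1 (Calibration).** With probability at least $1-1/T$, we have $|f(z)-\mu_t(z)|\le\beta\sigma_t(z)$ elementwise for all $z$ and $t<T$. The learner knows $\beta$ and a number $W\ge\beta^2I_T$, where

$$I_T=\sup_{\text{data}}\ \sum_{t=1}^T\sum_{n<N}\|\sigma_{t-1}(z_{n,t})\|^2 .$$

For our upper bounds, the supremum can be replaced by the expectation along the actual trajectories.

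Let $V_n(s)$ be the expected reward that $\pi^*$ collects from step $n$ onward in the true system, starting at $s$.

**Assumption 2 (Regular optimal policy).** The functions $V_1,\dots,V_N$ are $\Lambda$-Lipschitz.

This concerns one policy on one system. In particular, $\Lambda$ can be small for an unstable system that $\pi^*$ stabilizes.

### 2.2 Exploration Strategies

**Hallucinated control.** For a function $\eta$ with values in $[-1,1]^p$, let $f_t^\eta=\mu_{t-1}+\beta\sigma_{t-1}\odot\eta$, where $\odot$ is the elementwise product. H-UCRL maximizes $J(f_t^\eta,\pi)$ over $\pi$ and $\eta$.

**General reductions.** We now define a class that contains this strategy.

**Definition 1 (Greedy reduction with budget $B$).**

- A *task* is a randomized program that receives finitely many decisions and ends with a payoff in $[0,1]$. Each rollout may evaluate the model at up to $B$ adaptively chosen points.
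- The first decision has at most $2^B$ possible values. Later decisions may be arbitrary functions of the rollout so far. Let $Q(j)$ be the supremum of the expected payoff after first decision $j$.
- A *greedy planner* returns some $j$ with $Q(j)\ge\max Q-1/B$.
- A *greedy reduction* is a learner that observes its own trajectories and accesses the model through at most $B$ direct evaluations and $B$ planner calls. Its other computation is unrestricted. Its guarantee must hold for every greedy planner.

The first decision can encode network weights or an action sequence, so the definition covers policy search and model predictive control. Tasks may use hallucinated inputs, bonuses, randomized dynamics, nonlinear utilities and the results of earlier calls. A task cannot call the planner from inside a rollout, since such nesting would already implement max–min planning.

## 3 Contested Hallucinated Control

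We introduce an adversary that may alter the simulated dynamics at a quadratic price. For $\lambda>0$, the *robust return* is

$$J_\lambda(g,\pi)=\inf_h\ \mathbb E_{h,\pi}\Big[G+\lambda\sum_{n<N}\|h(z_n)-g(z_n)\|^2\Big],\tag{1}$$

where $h$ ranges over all dynamics. *Contested H-UCRL* selects

$$(\pi_t,\eta_t)\in\operatorname*{argmax}_{\pi\in\Pi,\ \eta}\ J_\lambda(f_t^\eta,\pi).\tag{2}$$

The adversary can always restore the true dynamics. The price of doing so is controlled by the error bars along the *true* trajectory, which is where data are collected.

### 3.1 Solving the Optimization Problem

Problem (2) is a zero-sum game with perfect information. For unrestricted policies, its Bellman recursion is $U_N=r_N$ and

$$U_n(s)=\max_{a,\ \eta\in[-1,1]^p}\ \min_{d\in\mathbb R^p}\Big\{r_n(s,a)+\lambda\|d\|^2+\mathbb E\,U_{n+1}\big(f_t^\eta(n,s,a)+d+\omega\big)\Big\}.$$

It differs from the recursion of H-UCRL by one minimization. We assume that the maximum in (2) is attained. An $\epsilon$-optimal solution adds $T\epsilon$ to the bounds below.

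### 3.2 Theoretical Analysis

The analysis depends on the return that the true system loses to the adversary,

$$\operatorname{gap}(\lambda)=J(f,\pi^*)-\sup_{\pi\in\Pi}J_\lambda(f,\pi)\ \ge 0.$$

**Theorem 1.** Under Assumption 1 alone, Contested H-UCRL satisfies

$$\mathbb E R_T\le T\operatorname{gap}(\lambda)+4\lambda W+1.$$

**Corollary 1.** Under Assumption 1, the following hold.

(a) Under Assumption 2, for any guess $L>0$, the choice $\lambda=\frac L4\sqrt{NT/W}$ gives
$$\mathbb ER_T\le(L+\Lambda^2/L)\sqrt{NTW}+1.$$

(b) For $\mathcal N(0,\tau^2I)$ noise, the choice $\lambda=\sqrt{T/W}/(8\tau)$ gives $\mathbb ER_T\le\sqrt{TW}/\tau+1$.

(c) Suppose that, almost surely, no disturbance sequence of norm at most $\varepsilon$ lowers the return of $\pi^*$. Then $\lambda=\varepsilon^{-2}$ gives $\mathbb ER_T\le4W/\varepsilon^2+1$.

(d) If $f$, the rewards and $\pi^*$ are continuous and $W=o(T)$, then $\lambda=\sqrt{T/W}$ gives $\mathbb ER_T=o(T)$.

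The proofs are in Appendix A. Taking $L=1$ in (a) gives a polynomial bound without knowledge of any Lipschitz constant.

**Gaussian process models.** For sub-Gaussian noise and trajectories in a compact set, standard GP bounds give $W=\tilde O(\Gamma_T^2)$ as a function of $T$, where $\Gamma_T$ is the information capacity (Chowdhury and Gopalan, 2019). A Matérn kernel of smoothness $\nu$ in $D$ dimensions has $\Gamma_T=\tilde O(T^{D/(2\nu+D)})$ (Vakili et al., 2021). Thus for $\nu>D/2$ the regret is sublinear at every horizon.

## 4 The Cost of Greedy Planning

**Stable systems without noise.** Our main result shows that greedy planner calls cannot replace the minimization in (2).

**Theorem 2.** Let $N\ge2$, $\kappa\ge10$, $W\ge4$, $\beta>0$ and $B\ge\max\{T,N,100\}$. For every greedy reduction with budget $B$, there are a greedy planner and a noise-free problem of state dimension $2\lceil16\log B\rceil$ such that

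$$\mathbb ER_T\ \ge\ \frac13\min\Big\{T,\ (\kappa/5)^{N-1}\sqrt{TW}\Big\}.$$

The problem has the following properties.

1. Assumption 1 holds surely, $\beta\sigma_t$ is $\kappa$-Lipschitz, and $\mu_t$ is $2\kappa$-Lipschitz.
2. The dynamics are $3$-Lipschitz, as is every composition of consecutive steps with fixed actions.
3. The rewards are $1$-Lipschitz, and Assumption 2 holds with $\Lambda=2$.

On the same problems, Contested H-UCRL has expected regret at most $4\sqrt{NTW}+1$. In the notation of Curi et al., $\kappa=\beta L_\sigma$, and their proof gives $O\big((3\kappa)^{N-1}\sqrt{N^3TW}\big)$ here for constant policies. Their power $\beta^N$ is therefore optimal among all greedy reductions.

The proof, in Appendix B, uses a one-sided stability property. A random local change to the model rarely *lowers* the value of a task, because the old plan still works. Symmetry turns this into stability of the learner's whole execution. Yet the same change moves the only action worth trying.

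The means in Theorem 2 have Lipschitz constant of order $\kappa$. The theorem does not exclude better bounds for more regular means, or for learners that use further structure of the model.

**Gaussian noise.** Noise allows a risk-averse planner to imitate the adversary. The next result determines how far this helps.

**Theorem 3.** Let $N\ge2$, $W\ge4$, $B\ge\max\{T^2,N,100\}$ and $0<\tau\le1/(4\sqrt N)$. Consider all problems, of any dimension, with $\mathcal N(0,\tau^2I)$ noise and $|\Pi|\le2^B$ that satisfy Assumptions 1 and 2 with $\Lambda=2$. Up to universal constants, the minimax expected regret of greedy reductions with budget $B$ is

$$\min\Big\{T,\ \sqrt{NTW}+\frac{W}{\tau^2\log B}\Big\}.$$

For unrestricted learners it is $\min\{T,\sqrt{NTW}\}$.

Halving the extra term therefore requires squaring the budget. The optimal reduction is H-UCRL with the utility $-e^{-\theta G}$ in place of $G$ (Appendix C).

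**Known Gaussian process models.** The models in these lower bounds are designed for the purpose and are accessed as black boxes. The next result uses an exact GP posterior whose prior is given to the learner.

We also give the learner an NP oracle. This oracle can perform policy search in any polynomial-size simulator: one samples polynomially many noise sequences and maximizes the average return over the policy parameters.

**Theorem 4.** Consider noise-free GP problems that satisfy Assumptions 1 and 2 with $\beta=1$ and $\Lambda=2$. Their prior means, kernels and rewards are given by circuits of total size $S$. Suppose that a randomized learner with an NP oracle runs in time $\operatorname{poly}(S,N,T)$ and guarantees

$$\mathbb ER_T\le\operatorname{poly}(S,N,W)\,T^{1-c}$$

for some $c>0$. Then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses.

The proof is in Appendix D. Unlike those of Theorem 2, its systems have an unstable mode, although no value function depends on that mode.

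**Action penalties.** Finally, H-UCRL itself exhibits the exponential factor with standard kernels. Consider a time-invariant, noise-free system with $s_0=0$ and $f(0,0)=0$. Let $\Pi$ consist of stationary policies and contain the zero policy. Before normalization, let

$$G=r_N(s_N)-\alpha\sum_{n<N}\|a_n\|^2,\qquad\alpha>0,$$

where $r_N$ is maximized at the first coordinate vector $e_1$. Model each coordinate of $f$ by a centered GP with unit regularization and kernel $k(\|z-z'\|)$, where $z=(s,a)$ and $k(0)=1$. The constant

$$c_k=\inf_{0<\ell\le1}\sqrt{1-k(\ell)^2}\,/\,\ell$$

is positive for squared exponential and Matérn kernels.

**Proposition 1.** Run H-UCRL with confidence parameter $\beta_t$ in episode $t$. If $(c_k\beta_t)^{2N}>Nt$ for all $t\le T$, it never applies a nonzero action in the first $T$ episodes.

A constant $\beta$ thus wastes about $(c_k\beta)^{2N}/N$ episodes. If $\beta_t\ge(2/c_k)t^b$ and $N\ge1/(2b)$, the system never moves, so the regret is linear whenever moving is worthwhile. Such polynomial growth occurs when $\beta_t$ is set from the worst-case information capacity of a Matérn kernel. The proof is in Appendix E.

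## 5 Conclusions

With black-box access to a calibrated model, the exponential factor in the analysis of H-UCRL is a limitation of greedy planning itself. Gaussian noise replaces it by an additive cost that decreases only logarithmically with planning effort. Max–min planning removes both costs. These are worst-case results, and we have not tested how well approximate game solvers realize the improvement in practice.

# Appendix

## A Proofs for Contested H-UCRL

Define

$$X_t=\beta^2\,\mathbb E_{f,\pi_t}\sum_{n<N}\|\sigma_{t-1}(z_n)\|^2 .$$

This is a conditional expectation given the past, so $\mathbb E\sum_tX_t\le W$. Episodes in which the model is not calibrated contribute at most $1$ in total to the expected regret.

**Proof of Theorem 1.** Suppose the model is calibrated at the start of episode $t$, and write $\tilde f=f_t^{\eta_t}$. Then $f=f_t^\eta$ for some feasible $\eta$, and $\|f-\tilde f\|\le2\beta\|\sigma_{t-1}\|$ pointwise. Using (2) and then taking $h=f$ in (1),

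$$\sup_\pi J_\lambda(f,\pi)\le J_\lambda(\tilde f,\pi_t)\le J(f,\pi_t)+4\lambda X_t .$$

The regret of this episode is at most $\operatorname{gap}(\lambda)+4\lambda X_t$. Sum over $t$ and take expectations. ∎

**Proof of Corollary 1.** Fix $h$ and write $d_n=h(z_n)-f(z_n)$. In each case we bound the gap and substitute into Theorem 1.

(a) Let $\bar V_n(x)=\mathbb EV_n(x+\omega)$. Telescoping the Bellman equation of $\pi^*$ gives

$$J(h,\pi^*)-J(f,\pi^*)=\mathbb E_{h,\pi^*}\sum_{n<N}\big[\bar V_{n+1}(h(z_n))-\bar V_{n+1}(f(z_n))\big]\ge-\Lambda\,\mathbb E_{h,\pi^*}\sum_{n<N}\|d_n\|.$$

Since $\Lambda x-\lambda x^2\le\Lambda^2/(4\lambda)$, we obtain $\operatorname{gap}(\lambda)\le N\Lambda^2/(4\lambda)$.

(b) Let $D=\mathbb E_{h,\pi^*}\sum_n\|d_n\|^2$, which we may assume finite. The KL divergence of the trajectory law under $h$ from that under $f$ is $D/(2\tau^2)$. By Pinsker's inequality, the expected returns differ by at most $\sqrt D/(2\tau)$. Maximizing $\sqrt D/(2\tau)-\lambda D$ gives $\operatorname{gap}(\lambda)\le1/(16\lambda\tau^2)$.

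(c) Write the return of $\pi^*$ under $f$ as a function $G(\omega)$ of the noise sequence. Under $h$ the return is $G(\omega+d)$. We have $G(\omega+d)+\varepsilon^{-2}\|d\|^2\ge G(\omega)$, by hypothesis if $\|d\|\le\varepsilon$ and by $G\in[0,1]$ otherwise. Hence the gap is zero.

(d) The function $G(\omega)$ is bounded and continuous, so $\inf_d\{G(\omega+d)+\lambda\|d\|^2\}\to G(\omega)$ as $\lambda\to\infty$. Dominated convergence gives $\operatorname{gap}(\lambda)\to0$. ∎

## B Proof of the Lower Bound

### B.1 The Hard Problems

Fix $\rho\ge2$, $\Delta\in(0,1]$, an integer $T_0\le T$, and $B\ge\max\{T,N,100\}$. Set

$$m=\lceil16\log B\rceil,\qquad w_n=\Delta\rho^{\,n-(N-1)}\quad(0\le n<N).$$

States are $(u,x)\in\mathbb R^m\times\mathbb R^m$, with $s_0=0$. Actions lie in $\mathcal A=\{\pm1\}^m$, and $\Pi$ is any class containing the constant policies. The noise $\omega=(\omega^u,\omega^x)$ is $\mathcal N(0,\tau^2I)$, where

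$$0\le\tau\le w_0/(8\sqrt m).\tag{3}$$

Let $[\cdot]$ denote clipping to $[0,1]$, let $e=m^{-1/2}(1,\dots,1)$, and put $\operatorname{sgn}0=1$. The only reward is $r_N(u,x)=[\langle e,x\rangle]$.

An *instance* $\iota$ consists of a good action $b$ and a vector $y_a\in\{\pm m^{-1/2}\}^m$ for every $a\ne b$. Define

$$g_n(a)=\begin{cases}w_ny_a&a\ne b,\ n\le N-2,\\ \Delta e&a=b,\ n=N-1,\\0&\text{otherwise.}\end{cases}$$

Let $\psi(u)=[2\min_i|u_i|]$ and $h_n(u)=\psi(u)\,g_n(\operatorname{sgn}u)$. The dynamics are

$$f(0,s,a)=(a,g_0(a)),\qquad f(n,(u,x),a)=(u,h_n(u))\quad(n\ge1).$$

Only the first action matters, and it is stored in $u$.

After the first step, the initial model is certain near the true trajectories of the bad actions and uncertain elsewhere. For $n\ge1$, let $\chi_n(u,x)=0$ if $\operatorname{sgn}u=b$, and otherwise let

$$\chi_n(u,x)=\psi(u)\,\big[\,2-4\|x/w_{n-1}-y_{\operatorname{sgn}u}\|\,\big].$$

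At step $0$, set $\mu=(a,0)$ and $\beta\sigma=(0,w_0e)$. At steps $n\ge1$, set

$$\mu=(u,\chi_nh_n),\qquad\beta\sigma=\big(0,(1-\chi_n)w_ne\big).$$

The model remains unchanged until its data contain either $T_0$ episodes or a point with $n\ge1$ and $\sigma\ne0$. From then on it is exact, with $\mu=f$ and $\sigma=0$.

**Lemma 1.** The model is calibrated, and $\beta^2I_T\le T_0w_0^2+\frac43\Delta^2$. The functions $\beta\sigma_t$ and $\mu_t$ are $5\rho$- and $7\rho$-Lipschitz, respectively. Properties 2 and 3 of Theorem 2 hold.

*Proof.* Every coordinate of $g_n$ and $h_n$ is at most $w_n/\sqrt m$ in absolute value. This gives calibration.

Step $0$ contributes at most $T_0w_0^2$ to $\beta^2I_T$. Later steps contribute in at most one episode, and $\sum_nw_n^2\le\frac43\Delta^2$.

The function $\psi$ is $2$-Lipschitz and vanishes on the boundaries of the orthants. Splitting a segment at these boundaries shows that $h_n$ is $2w_n$-Lipschitz and $\chi_n$ is $(2+4/w_{n-1})$-Lipschitz. Thus $\beta\sigma$ has Lipschitz constant at most $2+4\rho\le5\rho$, and $\mu$ at most $3+5\rho\le7\rho$.

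For steps $n\ge1$, every composition of the maps $f$ has the form $(u,x)\mapsto(u,h_n(u))$, which is $\sqrt5$-Lipschitz. Step $0$ ignores the state and is $2$-Lipschitz in the action. Finally, $V_N=r_N$ is $1$-Lipschitz. For $1\le n<N$, the function $V_n$ is an average of $1$-Lipschitz functions of translates of $h_{N-1}$, so it is $2$-Lipschitz. ∎

Call the noise of an episode *typical* if, for all $n\le N-2$,

$$\|\omega_n^x\|\le w_0/4,\qquad\|\omega_0^u+\dots+\omega_n^u\|_\infty\le1/2 .$$

**Lemma 2.** An episode has typical noise with probability at least $1-2B^{-7}$. With typical noise and first action $a\ne b$, the trajectory depends on the instance only through $y_a$, and $\sigma=0$ along it for $n\ge1$. Every first action $a\ne b$ has regret at least $0.9\Delta$.

*Proof.* By (3) and Gaussian concentration, the first condition fails at a given step with probability at most $e^{-m/2}$. Each coordinate in the second condition has variance at most

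$$\frac{(N-1)4^{-(N-1)}}{64m}\le\frac1{256m}.$$

That condition therefore fails with probability at most $2me^{-32m}\le e^{-m/2}$. The first claim follows from $N\le B$ and $e^{-m/2}\le B^{-8}$.

With typical noise, $\operatorname{sgn}u_n=a$ and $\psi(u_n)=1$ for $1\le n<N$. If $a\ne b$, then $x_n=w_{n-1}y_a+\omega_{n-1}^x$, so $\chi_n=1$. This proves the second claim.

The quantity $\langle e,h_{N-1}(u_{N-1})\rangle$ always lies in $[0,\Delta]$. With typical noise, it equals $\Delta$ for $a=b$ and $0$ otherwise. It differs from the reward by at most $\tau$ in expectation. Since $\tau\le\Delta/128$, the regret of a bad action is at least $(1-4B^{-7})\Delta-2\tau\ge0.9\Delta$. ∎

### B.2 Stability of Greedy Planning

Draw all vectors $(y_a)_{a\in\mathcal A}$ and two actions $b,b'$ independently and uniformly. Define

$$\iota=\big(b,(y_a)_{a\ne b}\big),\qquad\iota'=\big(b',(y_a)_{a\ne b'}\big).$$

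The pair $(\iota,\iota')$ is exchangeable. Given $\iota$, both $b'$ and $y_b$ are uniform. Let $\mathcal Z$ be the set of points where the two initial models differ, and put $\delta=2B^{-6}$.

**Lemma 3.** For every fixed $z$, $\Pr(z\in\mathcal Z\mid\iota)\le\delta$.

*Proof.* The models agree at step $0$. At a point with $n\ge1$, they can differ only in two cases.

The first is $\operatorname{sgn}u=b'$, which has probability $2^{-m}$. The second is $\operatorname{sgn}u=b$ together with $\|x/w_{n-1}-y_b\|<1/2$. This forces $x\ne0$ and $\langle x/\|x\|,y_b\rangle>\sqrt3/2$, which has probability at most $e^{-3m/8}$ by Hoeffding's inequality. Both probabilities are at most $B^{-6}$. ∎

For a given task, let $Q$ and $Q'$ be its values under the two initial models.

**Lemma 4.** For every fixed task and first decision $j$,

$$\mathbb E\big[(Q(j)-Q'(j))_+\mid\iota\big]\le B\delta .$$

*Proof.* Fix $\iota$ and a strategy for the later decisions whose expected payoff is at least $Q(j)-\epsilon$. Run this strategy under both models with the same randomness. The rollouts agree unless the one under $\iota$ evaluates a point of $\mathcal Z$. Hence

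$$(Q(j)-Q'(j))_+\le\epsilon+\Pr(\text{the rollout under }\iota\text{ evaluates a point of }\mathcal Z\mid\iota,\iota').$$

That rollout evaluates at most $B$ points and is independent of $\iota'$ given $\iota$. Apply Lemma 3 and let $\epsilon\to0$. ∎

We use the following planner. At each call, it draws independent exponential variables $\xi_1,\dots,\xi_{2^B}$ of rate $2B^2$. It returns the decision with the highest *score* $Q(j)+\xi_j$. If some $\xi_j$ exceeds $1/B$, it overrides this choice and returns a maximizer of $Q$. This is a valid greedy planner.

**Lemma 5.** Fix a task and use the same $\xi$ under both models, without the override. Let $A$ be the event that the winners differ and the top score under $\iota$ is at least the top score under $\iota'$. Then $\Pr(A\mid\iota)\le2B^3\delta$.

*Proof.* Let $M_j'=\max_{i\ne j}(Q'(i)+\xi_i)$. If $A$ occurs and $j$ wins under $\iota$, then $M_j'$ is the top score under $\iota'$. Consequently,

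$$Q'(j)+\xi_j\le M_j'\le Q(j)+\xi_j.$$

Given both instances and the other perturbations, this confines $\xi_j$ to an interval of length $(Q(j)-Q'(j))_+$. Under the same conditioning, $j$ wins under $\iota$ exactly when $\xi_j$ exceeds a threshold, up to a null event. By memorylessness, the density of $\xi_j$ given that $j$ wins is at most $2B^2$. Therefore

$$\Pr(A\mid\iota,\iota')\le2B^2\sum_j\Pr(j\text{ wins under }\iota\mid\iota)\,(Q(j)-Q'(j))_+ .$$

Average over $\iota'$ and apply Lemma 4. ∎

### B.3 Bounding the Regret

**Lemma 6.** With this planner, every greedy reduction with budget $B$ has $\mathbb ER_T\ge\Delta T_0/2$ on some instance.

*Proof.* In an *idealized run*, the model never changes and the planner never overrides. Consider the first $T_0$ episodes of the idealized runs on $\iota$ and $\iota'$. Let them share the learner's randomness, the noise and the planner's perturbations. Given $\iota$, the run on $\iota$ is independent of $\iota'$.

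Let $\mathcal E$ be the event that all episodes have typical noise and no perturbation exceeds $1/B$. Then

$$\Pr(\mathcal E^c)\le2B^{-6}+B2^Be^{-2B}.$$

On $\mathcal E$, Lemma 2 shows that the actual and idealized runs on $\iota$ agree until $b$ is chosen as a first action. It also shows that the two idealized runs agree until one of the following occurs.

1. *The common run chooses $b$ or $b'$ as a first action.* The run on $\iota$ chooses $b'$ with probability at most $T2^{-m}\le B\delta$. By exchangeability, the same holds for the run on $\iota'$ and $b$. The total is at most $2B\delta$.

2. *A direct model evaluation gives different answers.* Then the run on $\iota$ evaluates a point of $\mathcal Z$. By Lemma 3, this has probability at most $B\delta$.

3. *A planner call gives different answers.* If the top score under $\iota$ is at least that under $\iota'$, then the event $A$ occurs at a call of the run on $\iota$. Conditioning on the past of that run fixes the task and leaves the law of $\iota'$ given $\iota$ unchanged. Lemma 5 and a union bound over calls give probability at most $2B^4\delta$. Exchangeability gives the same bound for the opposite order of the scores.

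Thus the actual run chooses $b$ within $T_0$ episodes with probability at most

$$\Pr(\mathcal E^c)+3B\delta+4B^4\delta<0.01 .$$

By Lemma 2, the expected regret averaged over $\iota$ is at least $0.99\cdot0.9\,\Delta T_0\ge\Delta T_0/2$. ∎

**Proof of Theorem 2.** Take

$$\tau=0,\qquad T_0=T,\qquad\rho=\kappa/5,\qquad\Delta=\min\big\{1,\rho^{N-1}\sqrt{W/(2T)}\big\}.$$

Lemma 1 gives $\beta^2I_T\le W/2+4/3\le W$ and the listed properties. Lemma 6 gives the regret bound, since $1/(2\sqrt2)\ge1/3$. ∎

## C Proof of Theorem 3

### C.1 Upper Bounds

Corollary 1(a) covers unrestricted learners. For greedy reductions, fix $\theta>0$ and submit one task per episode. Its first decision is $\pi\in\Pi$, its later decisions are the hallucinated inputs, and its payoff is

$$\frac{1-e^{-\theta G}}{1-e^{-\theta}}.$$

Run the returned policy $\pi_t$. This uses $T$ planner calls and $N$ evaluations per rollout.

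Let $Z=\mathbb E_{f,\pi^*}e^{-\theta G}\ge e^{-\theta}$. Under $f$ and $\pi^*$, the difference $G-J(f,\pi^*)$ is the sum of the martingale increments $V_{n+1}(s_{n+1})-\bar V_{n+1}(f(z_n))$. By Gaussian concentration, each increment is conditionally $\Lambda\tau$-sub-Gaussian. Hence

$$\log Z\le-\theta J(f,\pi^*)+\theta^2N\Lambda^2\tau^2/2.\tag{4}$$

Suppose the model is calibrated. Let $\tilde{\mathbb E}_\eta$ denote expectation in the hallucinated system under $\pi_t$ and a strategy $\eta$. The true dynamics are feasible, so the planner's guarantee gives

$$\inf_\eta\log\tilde{\mathbb E}_\eta e^{-\theta G}\le\log\Big(Z+\frac{1-e^{-\theta}}B\Big)\le\log Z+\frac{\theta e^\theta}B.\tag{5}$$

For every $\eta$, the KL divergence of the true trajectory law from the hallucinated one is at most $2X_t/\tau^2$. The Donsker–Varadhan inequality, $\mathbb E_PF\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^F$, gives

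$$-\theta J(f,\pi_t)\le2X_t/\tau^2+\inf_\eta\log\tilde{\mathbb E}_\eta e^{-\theta G}.\tag{6}$$

Combining (4)–(6) and summing as in Appendix A,

$$\mathbb ER_T\le\frac{T\theta N\Lambda^2\tau^2}2+\frac{2W}{\theta\tau^2}+\frac{Te^\theta}B+1 .$$

Choose $\theta=\min\big\{\frac12\log B,\ \frac2{\Lambda\tau^2}\sqrt{W/(NT)}\big\}$. Since $B\ge T^2$, we obtain

$$\mathbb ER_T\le2\Lambda\sqrt{NTW}+\frac{4W}{\tau^2\log B}+2 .$$

### C.2 Lower Bounds

**The first term.** Take a scalar state with $s_0=0$, a set of $2NT$ actions, the constant policies, and a uniformly random good action $b$. Let

$$f(n,s,a)=s+w\mathbf 1\{a=b\},\qquad w=\min\Big\{\sqrt{\frac W{NT}},\frac1{2N}\Big\}.$$

The only reward is $r_N(s)=[1/4+s]$. The fixed model $\mu=s$, $\beta\sigma=w$ satisfies Assumption 1 and does not depend on $b$. Assumption 2 holds with $\Lambda=1$.

Fix the noise and the learner's randomness. Until it plays $b$, the learner acts as it would if no action were good. It therefore never plays $b$ with probability at least $1/2$. In that case, it earns $Nw$ less than $\pi^*$ in every episode with $|\sum_n\omega_n|\le1/4$. An episode has this property with probability at least $0.68$. With the same noise, the learner never earns more than $\pi^*$. Hence, averaged over $b$,

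$$\mathbb ER_T\ge0.34\,TNw\ge\tfrac16\min\{T,\sqrt{NTW}\}.$$

This holds for every learner, and also for $\tau=0$.

**The second term.** Let $w=8\tau\sqrt m$, with $m$ as in Appendix B. If $w>1/2$, then $W/(\tau^2\log B)=O(W)$. Since $\min\{T,W\}\le\sqrt{TW}$, the first lower bound suffices.

If $w\le1/2$, use the construction of Appendix B with horizon $2$, the $2^m\le2^B$ constant policies, and

$$\Delta=1,\qquad\rho=1/w,\qquad T_0=\min\{T,\lfloor W/(2w^2)\rfloor\}.$$

Append $N-2$ steps with known dynamics and no further reward. Condition (3) holds, and Lemma 1 gives $\beta^2I_T\le W$. Since $W/(2w^2)\ge8$, Lemma 6 gives

$$\mathbb ER_T\ge T_0/2=\Omega\Big(\min\Big\{T,\frac W{\tau^2\log B}\Big\}\Big).$$

The larger of the two lower bounds has the claimed order. ∎

## D Proof of Theorem 4

Deciding $\exists a\,\forall y\ \varphi(a,y)$ for a Boolean formula on $\{\pm1\}^m\times\{\pm1\}^m$ is $\Sigma_2^p$-complete. Call $a$ *good* if $\varphi(a,y)$ holds for all $y$. If $a$ is not good, let $y(a)$ be its lexicographically first counterexample. Otherwise put $y(a)=0$.

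**The problem.** Suppose that a good action $b$ exists. Take states $(u,x)\in\mathbb R^{2m}$, actions $\{\pm1\}^m$, the constant policies, and $N=m+2$. With $\psi$ as in Appendix B, define

$$\phi(u,x)=1-\psi(u)\psi(x)\,\mathbf 1\{\neg\varphi(\operatorname{sgn}u,\operatorname{sgn}x)\}.$$

The dynamics are

$$f(n,(u,x),a)=\begin{cases}(a,\,2^{-m}y(a))&n=0,\\(u,\,2x)&1\le n\le m,\\(u,\,\phi(u,x)\,b)&n=m+1.\end{cases}$$

The only reward is $r_N=(\min_i\bar u_i\bar x_i)_+$, where bars denote clipping to $[-1,1]$. It is $\sqrt2$-Lipschitz.

The final reward equals $\phi(s_{N-1})(\min_i\bar u_ib_i)_+$. The second factor vanishes unless $\operatorname{sgn}u=b$, in which case $\phi=1$. Therefore $V_n(u,x)=(\min_i\bar u_ib_i)_+$ for $1\le n<N$. Assumption 2 holds, and $J(f,\pi^*)=1$.

**The model.** Only the $x$-outputs of the first and last steps are unknown. Give their coordinates independent centered GP priors, with kernel $2^{-m}\mathbf 1\{a=a'\}$ at the first step and $\phi(s)\phi(s')$ at the last. This prior is efficiently computable from $\varphi$ and does not depend on $b$.

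Each unknown coordinate has RKHS norm at most $1$. The interpolation bound $|f_i-\mu_{t,i}|\le\|f_i\|_k\,\sigma_{t,i}$ gives calibration with $\beta=1$. At the first step, each of the $2^m$ actions contributes $m2^{-m}$ to $I_T$ at most once. At the last step, the variance vanishes after one observation with $\phi\ne0$. Hence we may take $W=2m$.

**The reduction.** Given $\varphi$, choose a polynomial $T$ for which the assumed regret bound is at most $T/3$. Simulate the learner up to its time bound. Whenever it chooses a first action $a$, ask the NP oracle whether $a$ is good, and accept if it is. Otherwise, compute $y(a)$ with the oracle and return the trajectory. This trajectory has $x_{N-1}=y(a)$, $x_N=0$ and reward $0$, whatever $b$ is.

If no good action exists, the procedure never accepts. If one exists, the simulation is exact until acceptance, and a run without acceptance has regret $T$. The procedure then accepts with probability at least $2/3$. Thus $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$.

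The implication $\mathrm{NP}\subseteq\mathrm{BPP}\Rightarrow\mathrm{PH}\subseteq\mathrm{BPP}$ (Zachos, 1988) holds relative to every oracle. Applying it relative to SAT gives the collapse. ∎

## E Proof of Proposition 1

We argue by induction on $t$. Suppose that all $M=N(t-1)$ earlier transitions have input $(0,0)$ and output $0$. Each coordinate of the posterior then has

$$\mu(z)=0,\qquad\sigma^2(z)=1-\frac M{M+1}k(\|z\|)^2 .$$

In particular, $\sigma(0,0)\ge(Nt)^{-1/2}$ and $\sigma(\ell e_1,0)\ge c_k\ell$ for $0<\ell\le1$.

Set $\ell_0=0$ and $\ell_n=\min\{1,(c_k\beta_t)^n/\sqrt{Nt}\}$ for $n\ge1$. Since $c_k\le1<c_k\beta_t$, we have

$$\ell_{n+1}\le\beta_t\,\sigma(\ell_ne_1,0)\qquad(0\le n<N).$$

The sequence increases strictly until it reaches $1$, and $\ell_N=1$ by hypothesis. Some stationary Lipschitz function $\eta$ therefore produces the trajectory $(\ell_ne_1)_n$ under the zero policy.

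This plan earns the maximal terminal reward at no action cost. Every maximizer of the H-UCRL objective must consequently have zero action cost, so $\pi_t(0)=0$. Because $f(0,0)=0$, the real system stays at the origin throughout episode $t$. This completes the induction. ∎
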